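\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The exact worst-case rate of Broyden's method for\\ generalized equations, and an update of higher order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Gay, Broyden's method solves $n$ linear equations in at most $2n$ steps and has R-order greater than one on smooth systems. We show that both properties fail for generalized equations, and we determine the true worst-case rate. For constrained mixed generalized equations the ratios of successive errors are square summable, so the error is at most $(K/\sqrt k)^k$. This bound is attained, up to the value of $K$, on one fixed linear complementarity problem in five variables with a symmetric positive definite matrix. On that problem the ratios can decay like $k^{-\beta}$ if and only if $\beta>1/2$. In two variables, Broyden's update and its safeguarded multipoint variants have R-order one on an open set of initial data. Finally, we give a weighted rank-one update that restores an R-order greater than one for an arbitrary set-valued part, with one function evaluation per iteration.
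\end{abstract}

\noindent
{\bf Keywords:} Constrained generalized equations, Broyden update, secant method, R-order, complementarity problem, metric regularity, worst-case rate.

\medskip
\noindent
{\bf AMS subject classification:} 65K15, 49M15, 90C33, 90C53.

\section{Introduction}

Since the work of Robinson~\cite{Robinson}, generalized equations have provided one theory for nonlinear systems, complementarity problems and optimality conditions; see~\cite{DR}. The same unification has taken place for algorithms. Josephy~\cite{Josephy} showed that quasi-Newton methods remain locally convergent when only the single-valued part of the problem is linearized. The Dennis--Mor\'e theory of superlinear convergence was later extended in the same way~\cite{AdlyNgai,ABDL,Bonnans,Dontchev}. These results suggest that, under a regularity condition, the set-valued part has no effect on the speed of a quasi-Newton method. We prove that for Broyden's method its effect is drastic.

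We consider the problem
\begin{equation}\label{eq:P}
\mbox{find}\quad x\in C\quad\mbox{such that}\quad f(x)+g(x)+F(x)\ni0 .
\end{equation}
Here $C$ is a closed convex subset of an open set $\Omega\subseteq\R^n$, the function $f:\Omega\to\R^n$ is continuously differentiable, $g:\Omega\to\R^n$ is accessed through divided differences, and $F:\R^n\rightrightarrows\R^n$ has closed graph. The choice $F\equiv\{0\}$ gives a system of equations. The normal cone mapping $F=N_D$ of a closed convex set $D$ gives a variational inequality, and $D=\R^n_+$ gives a complementarity problem.

Building on the Newton-secant iterations of C\u atina\c s~\cite{Catinas} and of Geoffroy and Pi\'etrus~\cite{GP}, da Silva Junior, Ferreira and Silva~\cite{SFS} proposed to solve~\eqref{eq:P} through the subproblems
\begin{equation}\label{eq:sub}
f(x_k)+g(x_k)+\big(B_k+[x_{k-1},x_k;g]\big)(y_k-x_k)+F(y_k)\ni0 .
\end{equation}
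The matrices $B_k$ follow Broyden's update~\cite{Broyden}, and $x_{k+1}$ is an inexact projection of $y_k$ onto $C$. Their theorem asserts local Q-linear convergence. For $g=0$, Q-superlinear convergence was proved by Arag\'on Artacho, Belyakov, Dontchev and L\'opez~\cite{ABDL} without the constraint, and by Andreani, Carvalho, Secchin and Silva~\cite{ACSS} with it. To our knowledge, the order of convergence has not been determined, even for linear complementarity problems.

For equations much more is known. The Frobenius norm argument of Broyden, Dennis and Mor\'e~\cite{BDM} leads to error bounds of the form $(K/\sqrt k)^k$; see Griewank~\cite{Griewank} and Lin, Ye and Zhang~\cite{LYZ}. In a fixed dimension these bounds are far from the truth. Gay~\cite{Gay} proved that the method terminates within $2n$ steps on nonsingular linear systems and converges $2n$-step quadratically on smooth ones. Its R-order is therefore at least $2^{1/(2n)}$, and accuracy $\epsilon$ is reached in $O(\log\log(1/\epsilon))$ iterations. A recent negative result of Liu, Li and Wen~\cite{LLW} for BFGS on smooth problems concerns the Q-order, which can equal one even when the R-order does not.

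Our main result, Theorem~\ref{th:main}, shows that for generalized equations the bound $(K/\sqrt k)^k$ is the exact worst-case rate, already in dimension five. The example is the optimality condition of the strongly convex program
\begin{equation}\label{eq:QP}
\min\big\{\tfrac12\|x\|^2+\tfrac12(x^{(1)}x^{(4)}+x^{(2)}x^{(3)})\ :\ x\in\R^5_+\big\},
\end{equation}
where $x^{(i)}$ is the $i$-th coordinate of $x$. For every $\beta>1/2$ there are initial data, arbitrarily close to the solution and to the exact Jacobian, for which the ratios of successive errors are of exact order $k^{-\beta}$. Theorem~\ref{th:upper}, which extends the classical upper bound to the method of~\cite{SFS}, excludes $\beta\le1/2$. Thus the R-order is one, and the worst-case number of iterations grows like $\log(1/\epsilon)/\log\log(1/\epsilon)$. This is exponentially more than for equations. Theorem~\ref{th:open} shows that R-order one also occurs on an open set of initial data, and that the multipoint updates of Gay and Schnabel~\cite{GS} and Burdakov~\cite{Burdakov} do not prevent it.

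We then show that the loss is due to the update rather than to the problem. Theorem~\ref{th:order} proves that a weighted least-squares update has R-order at least the positive root of $t^{n+1}=t^n+1$, whatever $F$ is. For polyhedral variational inequalities, $n$ can be replaced by the dimension of a face. This root is the classical order of Wolfe's secant method for equations~\cite{Wolfe,OR}, whose analysis requires iterates in general position. We need no such hypothesis and no auxiliary evaluations of the kind used in~\cite{GraggStewart}. Updates based on sequential estimation and on least squares go back to Thomas~\cite{Thomas} and to Bierlaire, Crittin and Th\'emans~\cite{BCT}; our contribution in this part is the choice of weights and the order estimate for~\eqref{eq:P}.

Section~\ref{sec:pre} collects notation and known facts. Section~\ref{sec:broyden} recalls the method of~\cite{SFS} and determines its worst-case rate. Section~\ref{sec:weighted} presents and analyzes the weighted method, and Section~\ref{sec:conc} contains final remarks.

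\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, $B_r[x]$ for a closed ball, $d(x,D)$ for the distance from $x$ to $D$, and $e_1,\dots,e_n$ for the standard basis. For a sequence converging to $x_*$ with $x_k\ne x_*$, put
\[
\eps_k:=\|x_k-x_*\|,\qquad \rho_k:=\eps_{k+1}/\eps_k .
\]
The convergence is \emph{Q-superlinear} if $\rho_k\to0$. Its \emph{R-order} is $\liminf_{k}(\log(1/\eps_k))^{1/k}$.

\subsection{Divided Differences}

\begin{definition}[Divided Difference]
A \emph{divided difference} of $g$ assigns to all $x,y\in\Omega$ a matrix $[x,y;g]$ such that $[x,y;g](y-x)=g(y)-g(x)$.
\end{definition}

In~\cite{SFS} the second order divided differences are assumed to be bounded by a constant $M$. We use only the resulting inequality
\begin{equation}\label{eq:dd}
\|[y,z;g]-[x,y;g]\|\le M\|z-x\|,\qquad\forall\,x,y,z\in\Omega .
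\end{equation}
Two applications of~\eqref{eq:dd} give
\begin{equation}\label{eq:dd2}
\|[x,y;g]-[z,z;g]\|\le M(\|x-z\|+\|y-z\|).
\end{equation}

\begin{remark}
As is well known, \eqref{eq:dd2} makes $g$ differentiable, with $g'(z)=[z,z;g]$. A nondifferentiable term is covered by our results if it is included in $F$.
\end{remark}

\subsection{Set-valued mappings}

\begin{definition}[Metric Regularity]
A mapping $H:\Omega\rightrightarrows\R^n$ is \emph{metrically regular} at $\bar x$ for $0$ with constant $\kappa>0$ if $0\in H(\bar x)$, the graph of $H$ is locally closed at $(\bar x,0)$, and $d(x,H^{-1}(u))\le\kappa\, d(u,H(x))$ for all $(x,u)$ near $(\bar x,0)$. It is \emph{strongly metrically regular} if, moreover, $H^{-1}$ has a single-valued localization around $0$ for $\bar x$.
\end{definition}

We need the following special case of the perturbation theorem in~\cite{ABDL}; see also~\cite[Chapter~5]{DR}.

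\begin{theorem}[Perturbed Metric Regularity]\label{th:pert}
Let $H$ be metrically regular at $\bar x$ for $0$ with constant $\kappa$, and let $0<\mu<1/(2\kappa)$. For every sufficiently small $r>0$ there is $r'>0$ with the following property. If $h:B_r[\bar x]\to\R^n$ is Lipschitz with constant $\mu$ and $\|h(\bar x)\|\le r'$, then $h(y)+H(y)\ni0$ has a solution $y\in B_r[\bar x]$ with $\|y-\bar x\|\le2\kappa\|h(\bar x)\|$. If $H$ is strongly metrically regular, there is no other solution in $B_r[\bar x]$.
\end{theorem}

\section{Broyden Quasi-Newton Secant-Type Method}\label{sec:broyden}

Feasibility is maintained by the inexact projections of~\cite{OFS,GM}. For compact $C$ and a positive tolerance, they can be computed by the conditional gradient procedure.

\begin{definition}
For $x\in C$, $y\in\R^n$ and $\theta\ge0$, the set of \emph{feasible inexact projections} of $y$ is
\[
P_C(y,x,\theta):=\{w\in C:\ \ip{y-w}{z-w}\le\theta\|y-x\|^2\ \ \forall z\in C\}.
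\]
\end{definition}

If $w\in P_C(y,x,\theta)$ and $z\in C$, then expanding $\|(y-w)+(w-z)\|^2$ gives
\begin{equation}\label{eq:proj}
\|w-z\|\le\|y-z\|+\sqrt{2\theta}\,\|y-x\| .
\end{equation}
The following algorithm is that of~\cite{SFS}, with the forcing terms tied to the length of the previous step.

\begin{algorithm}\label{alg:B}
{\bf(Inexact Broyden Quasi-Newton Secant-Type Method)}
\begin{description}
\item[Step 0] Take $x_{-1},x_0\in C$, a matrix $B_0$ and $\hat\theta\ge0$. Set $k=0$.
\item[Step 1] If $x_k$ solves~\eqref{eq:P}, {\bf stop}. Otherwise find $y_k$ satisfying~\eqref{eq:sub}.
\item[Step 2] If $y_k\in C$, put $x_{k+1}=y_k$. Otherwise choose $0\le\theta_k\le\hat\theta\|x_k-x_{k-1}\|^2$ and $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.
\item[Step 3] With $s_k:=y_k-x_k$ and $z_k:=f(y_k)-f(x_k)$, put
\[
B_{k+1}:=B_k+\frac{(z_k-B_ks_k)s_k^\top}{\|s_k\|^2}.
\]
Increase $k$ by one and go to {\bf Step 1}.
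\end{description}
\end{algorithm}

When $g=0$ and all $y_k$ lie in $C$, this is Josephy's method with Broyden's update. Convergence statements below refer to runs that do not stop.

\subsection{Convergence analysis}

Let $x_*\in C$ solve~\eqref{eq:P}, and write $E_k:=B_k-f'(x_*)$. We work under the assumptions of~\cite{SFS}:
\begin{itemize}
\item[{\bf(A0)}] $f'$ is Lipschitz continuous on $\Omega$ with constant $L$;
\item[{\bf(A1)}] the divided difference of $g$ satisfies~\eqref{eq:dd};
\item[{\bf(A2)}] $f+g+F$ is metrically regular at $x_*$ for $0$ with constant $\kappa$.
\end{itemize}
The first lemma describes Steps 1 and 2 and does not depend on the update.

\begin{lemma}\label{le:step}
Assume {\bf(A0)}--{\bf(A2)} and let $0<\bar\delta<1/(2\kappa)$. There are $\bar\tau\in(0,1/2]$, $\eta\in(0,1)$ and $K>0$ with the following property. If $x_{k-1},x_k\in C\cap B_{\bar\tau}[x_*]$ and $\|E_k\|\le\bar\delta$, then~\eqref{eq:sub} has a solution with
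\begin{equation}\label{eq:local}
\|y_k-x_*\|\le2\kappa\big(\|E_k(x_k-x_*)\|+(L\eps_k+M\eps_{k-1})\eps_k\big).
\end{equation}
Under strong metric regularity it is the only solution in $B_{\bar\tau}[x_*]$. Given any solution satisfying~\eqref{eq:local}, let $x'$ be either $y_k$ or $x_{k+1}$, and let $s:=x'-x_k$. Then
\begin{gather}
\|x'-x_*\|\le\eta\eps_k,\qquad(1-\eta)\eps_k\le\|s\|\le2\eps_k,\label{eq:lin}\\
\|f(x')-f(x_k)-f'(x_*)s\|\le L\eps_k\|s\|,\label{eq:noise}\\
\eps_{k+1}\le K\big(\|E_ks\|+(\eps_{k-1}+\eps_k)\eps_k\big).\label{eq:DM}
\end{gather}
\end{lemma}

\begin{proof}
Inclusion~\eqref{eq:sub} reads $h(y_k)+H(y_k)\ni0$, where $H=f+g+F$ and
\[
h(y):=f(x_k)+g(x_k)+(B_k+[x_{k-1},x_k;g])(y-x_k)-f(y)-g(y).
\]
If $\bar\tau\le r$, then {\bf(A0)} and~\eqref{eq:dd2} show that $h$ is Lipschitz on $B_r[x_*]$ with constant $\bar\delta+(L+4M)r$. Moreover,
\[
h(x_*)=f(x_k)-f(x_*)-f'(x_*)(x_k-x_*)+\big(E_k+[x_{k-1},x_k;g]-[x_k,x_*;g]\big)(x_*-x_k).
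\]
Fix $\mu\in(\bar\delta,1/(2\kappa))$, and take first $r$ and then $\bar\tau$ small. Theorem~\ref{th:pert} and~\eqref{eq:dd} give~\eqref{eq:local} and the uniqueness statement.

Since $2\kappa\bar\delta<1$, for small $\bar\tau$ we have $\|y_k-x_*\|\le\eps_k$, and so $\|y_k-x_k\|\le2\eps_k$. Put $R:=\max\{\|y_k-x_*\|,\eps_{k+1}\}$. By~\eqref{eq:proj}, \eqref{eq:local} and the bound on $\theta_k$, there is a constant $K_0$ such that
\[
R\le2\kappa\|E_k(x_k-x_*)\|+K_0(\eps_{k-1}+\eps_k)\eps_k .
\]
This gives~\eqref{eq:lin} with $\eta:=2\kappa\bar\delta+2K_0\bar\tau$, which is less than $1$ for small $\bar\tau$. Then~\eqref{eq:noise} follows from {\bf(A0)}. Finally, insert $\|E_k(x_k-x_*)\|\le\|E_ks\|+\bar\delta R$ in the last display and move $2\kappa\bar\delta R$ to the left to obtain~\eqref{eq:DM}.
\end{proof}

We call a run \emph{local} if every $y_k$ satisfies~\eqref{eq:local}. Under metric regularity alone this is a selection of the kind made in~\cite{ABDL,SFS}. Under strong metric regularity it only means that $y_k$ is the solution of~\eqref{eq:sub} near $x_*$. The next result adapts the argument of~\cite{BDM,Griewank,LYZ}.

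\begin{theorem}\label{th:upper}
Assume {\bf(A0)}--{\bf(A2)} and let $0\le\delta<1/(2\kappa)$. There are $\tau,K>0$ such that, if $x_{-1},x_0\in C\cap B_\tau[x_*]$ and $\|E_0\|\le\delta$, then Algorithm~\ref{alg:B} has a local run. With $\Delta:=\|E_0\|_F+\eps_{-1}+\eps_0$, every such run satisfies
\begin{equation}\label{eq:upper}
\sum_{k\ge0}\rho_k^2\le K^2\Delta^2,\qquad\quad\eps_k\le\Big(\frac{K\Delta}{\sqrt k}\Big)^k\eps_0\quad(k\ge1).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\bar\delta\in(\delta,1/(2\kappa))$ and take $\tau\le\bar\tau$ with $\delta+L\tau/(1-\eta)\le\bar\delta$. With $\zeta_k:=z_k-f'(x_*)s_k$, the update reads
\begin{equation}\label{eq:Eupd}
E_{k+1}=E_k\Big(I-\frac{s_ks_k^\top}{\|s_k\|^2}\Big)+\frac{\zeta_ks_k^\top}{\|s_k\|^2}.
\end{equation}
Whenever Lemma~\ref{le:step} applies, we get $\eps_{k+1}\le\eta\eps_k$ and $\|E_{k+1}\|\le\|E_k\|+L\eps_k$. By induction it applies for all $k$. The two terms in~\eqref{eq:Eupd} are orthogonal for the Frobenius inner product, so
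\[
\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ks_k\|^2/\|s_k\|^2+L^2\eps_k^2 .
\]
Summing and using~\eqref{eq:lin} and~\eqref{eq:DM} gives the first inequality in~\eqref{eq:upper}. The second follows from the inequality between the arithmetic and geometric means of $\rho_0^2,\dots,\rho_{k-1}^2$.
\end{proof}

\subsection{Sharpness of the rate}

In this subsection, \eqref{eq:P} is the optimality condition of~\eqref{eq:QP}:
\begin{equation}\label{eq:LCP}
f(x)=Ax,\quad g=0,\quad F=N_{\R^5_+},\quad C=\R^5_+,\quad A:=I+\tfrac12(e_1e_4^\top+e_4e_1^\top+e_2e_3^\top+e_3e_2^\top).
\end{equation}
The least eigenvalue of $A$ is $1/2$. Hence $x_*=0$ is the only solution, and $f+F$ is strongly metrically regular with $\kappa=2$. We always take $\|E_0\|_F\le1/5$, which is less than $1/(2\kappa)$. Since $\zeta_k=0$ in~\eqref{eq:Eupd}, we have $\|E_k\|_F\le1/5$ for all $k$, and $B_k$ is positive definite. Therefore $x_{k+1}=y_k$ is the unique solution $x$ of
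\begin{equation}\label{eq:subLCP}
0\le x\ \perp\ Ax-E_k(x_k-x)\ge0,
\end{equation}
and $(x_{k+1},B_{k+1})$ depends continuously on $(x_k,B_k)$ as long as $x_k\neq0$. Multiplying $x_k$ by a positive number multiplies all later iterates by that number and leaves the matrices unchanged.

Fix $\gamma\in(0,1)$. All implied constants in this subsection depend only on $\gamma$. Define
\begin{gather*}
e_+:=e_1,\qquad e_-:=e_2,\qquad b_+:=\sqrt{1-\gamma}\,e_3+\sqrt\gamma\,e_5,\qquad b_-:=\sqrt{1-\gamma}\,e_4+\sqrt\gamma\,e_5,\\
a:=e_1-e_2,\qquad b:=\sqrt{1-\gamma}\,(e_3+e_4)+\sqrt\gamma\,e_5 .
\end{gather*}
We identify the subscripts $\pm$ with signs $\sigma=\pm1$. The unit vectors $b_\pm$ have inner product $\gamma$. Their span therefore has an orthonormal basis $\nu_1,\nu_2$ with
\[
b_\sigma=\sigma\alpha_1\nu_1+\alpha_2\nu_2,\qquad\alpha_1:=\sqrt{(1-\gamma)/2},\quad\alpha_2:=\sqrt{(1+\gamma)/2}.
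\]
Let $\bar w$ denote the orthogonal projection of a vector $w$ onto this plane. We use error matrices of the form
\begin{equation}\label{eq:form}
E_k=au^\top+bv^\top,\qquad u,v\in W:=\operatorname{span}\{e_+,e_-,b_+,b_-\}.
\end{equation}
Note that $\|E_k\|_F^2=2\|u\|^2+(2-\gamma)\|v\|^2$. By~\eqref{eq:Eupd}, the update replaces $u$ and $v$ by their orthogonal projections onto $s_k^\perp$. It thus preserves~\eqref{eq:form} when $s_k\in W$.

The idea is to make the iterates cycle through four faces of the orthant, in the directions
\[
e_++tb_+,\qquad e_+,\qquad e_-+t'b_-,\qquad e_-,
\]
with $t,t'$ small. The matrix $B_k$ is almost exact on $e_\pm$, and a cycle corrects it on $b_\pm$ only by a relative amount of order $t^2$. The subproblems make $t$ proportional to $\|v\|/\|u\|$, and $v$ is corrected faster than $u$. As a result, each improvement of $B_k$ slows down the next one. The following three lemmas make this precise.

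\begin{lemma}\label{le:rule}
Assume~\eqref{eq:form}, and let $x=pe_\sigma+\max\{q,0\}b_\sigma$. If
\[
p=\sigma\ip{u}{x_k-x}>0\qquad\mbox{and}\qquad q=\ip{v}{x_k-x}\le p/2,
\]
then $x_{k+1}=x$.
\end{lemma}

\begin{proof}
Here $E_k(x_k-x)=\sigma pa+qb$. The permutation $(1\,2)(3\,4)$ of the coordinates preserves $A$ and $b$, changes the sign of $a$, and exchanges the subscripts $\pm$. We may therefore take $\sigma=1$. With $c:=\sqrt{1-\gamma}$ and $q_+:=\max\{q,0\}$,
\[
x=(p,\,0,\,cq_+,\,0,\,\sqrt\gamma q_+),\qquad Ax-pa-qb=\big(0,\ p+\tfrac c2q_+,\ c(q_+-q),\ \tfrac p2-cq,\ \sqrt\gamma(q_+-q)\big).
\]
These vectors are nonnegative and orthogonal, so~\eqref{eq:subLCP} holds.
\end{proof}

In the next lemma, $w$ stands for either $u$ or $v$, and $w',w''$ are its values after one and two updates. We write $p\simeq q$ if $p=q(1+O(t^{3/4}))$.

\begin{lemma}\label{le:two}
Assume~\eqref{eq:form}, and let $x_k$ be a positive multiple of $e_\sigma+tb_\sigma$, where $t>0$ is sufficiently small in terms of $\gamma$. Suppose that
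\begin{equation}\label{eq:hyp}
\begin{gathered}
\sigma\ip{u}{b_\sigma}\ge\tfrac{\alpha_1}2\|u\|,\qquad-\ip{v}{b_\sigma}\ge\tfrac{\alpha_2}2\|v\|,\\
0<\|v\|\le2t\|u\|,\qquad|\ip{w}{e_\pm}|\le2t^{7/4}\|w\| .
\end{gathered}
\end{equation}
Then $x_{k+2}$ is a positive multiple of $e_{-\sigma}+t'b_{-\sigma}$, and
\begin{gather}
t'\simeq\frac{|\ip{v}{b_\sigma}|}{|\ip{u}{b_\sigma}|},\qquad\rho_k\simeq\rho_{k+1}\simeq t|\ip{u}{b_\sigma}|,\label{eq:two1}\\
\overline{w''}=\bar w-t^2\ip{w}{b_\sigma}b_\sigma+O(t^{11/4}\|w\|),\label{eq:two2}\\
\ip{w''}{e_\sigma}=O(t^2\|w\|),\qquad\ip{w''}{e_{-\sigma}}=\ip{w}{e_{-\sigma}}+O(t^2\|w\|).\label{eq:two3}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $x_k=e_\sigma+tb_\sigma$. For the first step, define $p$ by the linear equation
\[
p=\sigma\ip{u}{d},\qquad d:=(1-p)e_\sigma+tb_\sigma .
\]
Its solution is $p=\sigma\ip{u}{e_\sigma+tb_\sigma}/(1+\sigma\ip{u}{e_\sigma})$. By~\eqref{eq:hyp},
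\[
p\simeq t\sigma\ip{u}{b_\sigma}>0,\qquad\|d\|^2=1+O(t),\qquad\ip{w}{d}\simeq t\ip{w}{b_\sigma}.
\]
In particular $\ip vd<0$, so Lemma~\ref{le:rule} gives $x_{k+1}=pe_\sigma$ and $s_k=-d$. From $w'=w-\ip wd\,d/\|d\|^2$ we obtain
\begin{equation}\label{eq:half}
\overline{w'}=\bar w-t^2\ip{w}{b_\sigma}b_\sigma+O(t^{11/4}\|w\|),\quad\ip{w'}{e_\sigma}\simeq-t\ip{w}{b_\sigma},\quad\ip{w'}{e_{-\sigma}}=\ip{w}{e_{-\sigma}}.
\end{equation}

For the second step, define $(p',q')$ by the linear system
\[
p'=-\sigma\ip{u'}{d'},\qquad q'=\ip{v'}{d'},\qquad d':=e_\sigma-p'e_{-\sigma}-q'b_{-\sigma}.
\]
Its matrix differs from the identity by at most $1/5$ in norm, and its right-hand side is $O(t)$ by~\eqref{eq:half}. Hence $p',q'=O(t)$. The second equation then gives $q'=O(t\|v\|)=O(t^2)$. Using~\eqref{eq:hyp} and~\eqref{eq:half} again,
\[
\ip{w'}{d'}=\ip{w'}{e_\sigma}+O(t^2\|w\|)\simeq-t\ip{w}{b_\sigma}.
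\]
Thus $p'\simeq t|\ip{u}{b_\sigma}|$ and $q'\simeq t|\ip{v}{b_\sigma}|$ are positive, and $t':=q'/p'=O(t)$ is at most $1/2$. Lemma~\ref{le:rule}, applied at step $k+1$ with the sign $-\sigma$, gives $x_{k+2}=pp'(e_{-\sigma}+t'b_{-\sigma})$ and $s_{k+1}=-pd'$. This proves~\eqref{eq:two1}.

The difference $w''-w'$ is $d'$ times a scalar of size $O(t\|w\|)$. Since $q'=O(t^2)$ and $p'=O(t)$, we obtain~\eqref{eq:two2} and the second part of~\eqref{eq:two3} from~\eqref{eq:half}. The first part follows from $w''\perp d'$, which says that $\ip{w''}{e_\sigma}=p'\ip{w''}{e_{-\sigma}}+q'\ip{w''}{b_{-\sigma}}$.
\end{proof}

We now introduce coordinates for a full cycle. A \emph{state} is a pair $(x_k,B_k)$ such that $x_k$ is a positive multiple of $e_++tb_+$ with $t>0$, \eqref{eq:form} holds, and
\[
\bar u=\lambda(\nu_1+\xi_1\nu_2),\qquad\bar v=-\mu(\nu_2+\xi_2\nu_1),\qquad\lambda,\mu>0 .
\]
To a state we attach the numbers $T$ and $\ell$ below, and we also fix a matrix $J$:
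\[
T:=\frac{\alpha_2\mu}{\alpha_1\lambda},\qquad\ell:=\frac{\alpha_2}{\alpha_1}\xi_1-\frac{\alpha_1}{\alpha_2}\xi_2,\qquad J:=\begin{pmatrix}1+2\gamma&\gamma-1\\1+\gamma&-1\end{pmatrix}.
\]
The eigenvalues of $J$ are
\[
\chi_1=\gamma+\sqrt{2\gamma^2+2\gamma}>\gamma,\qquad\chi_2=\gamma-\sqrt{2\gamma^2+2\gamma}<0 .
\]
Fix a corresponding basis of eigenvectors, and let $X_1,X_2$ be the coordinates of $T^{-1/2}\xi$ in this basis, where $\xi=(\xi_1,\xi_2)^\top$. Given $\bar T>0$, a state is \emph{admissible} if $|X_2|\le1$ and
\begin{equation}\label{eq:adm}
T\le\bar T,\qquad|X_1|\le1,\qquad|t/T-1-\ell|\le T^{2/3},\qquad|\ip{w}{e_\pm}|\le T^{7/4}\|w\|\quad(w=u,v).
\end{equation}

\begin{lemma}\label{le:cycle}
Let $\bar T$ be sufficiently small in terms of $\gamma$, and let $(x_k,B_k)$ be an admissible state. Then $(x_{k+4},B_{k+4})$ is a state satisfying~\eqref{eq:adm}. Marking its coordinates with a tilde, we have
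\begin{equation}\label{eq:slow}
\tilde T=T\big(1-2\gamma T^2+O(T^{8/3})\big),\qquad\tilde\mu=\mu\big(1-(1+\gamma)T^2+O(T^{8/3})\big).
\end{equation}
If $X_2=1$, then $\tilde X_2>1$, and if $X_2=-1$, then $\tilde X_2<-1$. Each of $\rho_k,\dots,\rho_{k+3}$ equals $\alpha_2\mu(1+O(T^{1/2}))$.
\end{lemma}

\begin{proof}
Admissibility gives $\xi,\ell=O(T^{1/2})$, and the quotients $t/T$, $\|u\|/\lambda$, $\|v\|/\mu$ are $1+O(T^{1/2})$. For both signs,
\begin{equation}\label{eq:ratio}
\begin{gathered}
\sigma\ip{u}{b_\sigma}=\lambda(\alpha_1+\sigma\alpha_2\xi_1),\qquad-\ip{v}{b_\sigma}=\mu(\alpha_2+\sigma\alpha_1\xi_2),\\
|\ip{v}{b_\sigma}|/|\ip{u}{b_\sigma}|=T\big(1-\sigma\ell+O(T)\big).
\end{gathered}
\end{equation}
Since $\mu/\lambda\le T$, Lemma~\ref{le:two} applies with $\sigma=1$ and gives $t'=T(1-\ell+O(T^{3/4}))$. By~\eqref{eq:two2}, these two steps change $\bar w$ by $O(T^2\|w\|)$. Together with~\eqref{eq:two3} and~\eqref{eq:ratio}, this shows that~\eqref{eq:hyp} holds at step $k+2$ with $\sigma=-1$ and $t'$ in place of $t$. A second application of Lemma~\ref{le:two} shows that $x_{k+4}$ is a positive multiple of $e_++\tilde tb_+$, and
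\begin{equation}\label{eq:fast}
\tilde t=T\big(1+\ell+O(T^{3/4})\big),\qquad\ip{\tilde w}{e_\pm}=O(T^2\|w\|).
\end{equation}
The claim about the four ratios follows from~\eqref{eq:two1}, because $T\alpha_1\lambda=\alpha_2\mu$.

By~\eqref{eq:two2}, the four steps change $\bar w$ by $-(t^2b_+b_+^\top+t'^2b_-b_-^\top)\bar w+O(T^{11/4}\|w\|)$. Now $t^2=T^2(1+2\ell+O(T^{2/3}))$ and $t'^2=T^2(1-2\ell+O(T^{2/3}))$. In the basis $\nu_1,\nu_2$ we therefore have
\[
t^2b_+b_+^\top+t'^2b_-b_-^\top=T^2\begin{pmatrix}1-\gamma&2h\\2h&1+\gamma\end{pmatrix}+O(T^{8/3}),\qquad h:=2\alpha_1\alpha_2\ell=(1+\gamma)\xi_1-(1-\gamma)\xi_2 .
\]
Apply this to $\bar u=\lambda(1,\xi_1)^\top$ and $\bar v=-\mu(\xi_2,1)^\top$, noting that $h\xi_i=O(T)$. Up to errors $O(T^{8/3})$, we find
\begin{align*}
\tilde\lambda/\lambda&=1-(1-\gamma)T^2,&\tilde\xi_1&=\xi_1-2T^2(h+\gamma\xi_1),\\
\tilde\mu/\mu&=1-(1+\gamma)T^2,&\tilde\xi_2&=\xi_2-2T^2(h-\gamma\xi_2).
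\end{align*}
Thus the new pair is a state, \eqref{eq:slow} holds, and $\tilde\xi=(I-2T^2J)\xi+O(T^{8/3})$. Dividing by $\tilde T^{1/2}$ gives
\[
\tilde X_i=\big(1+(\gamma-2\chi_i)T^2\big)X_i+O(T^{13/6}),\qquad i=1,2 .
\]
Since $\gamma-2\chi_1<0<\gamma-2\chi_2$ and $13/6>2$, for small $\bar T$ we obtain $|\tilde X_1|\le1$ and the claims about $\tilde X_2$. Also $\tilde T\le T\le\bar T$. Finally, $\tilde\ell=\ell+O(T^2)$, so the last two conditions in~\eqref{eq:adm} follow from~\eqref{eq:fast}, because $3/4>2/3$ and $2>7/4$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $\beta>1/2$ there are $c_1,c_2,N_0>0$ with the following property. Let $0<\delta\le1/5$, let $\tau>0$, and let $N\ge N_0$ be an integer. Then there are $x_0\in\R^5_+$ and $B_0$, with $\|x_0\|=\tau$ and $\|B_0-A\|_F\le\delta$, such that the unique run of Algorithm~\ref{alg:B} on~\eqref{eq:LCP} never stops and satisfies
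\begin{equation}\label{eq:main}
\frac{c_1\delta}{\sqrt N}\Big(1+\frac kN\Big)^{-\beta}\le\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\le\frac{c_2\delta}{\sqrt N}\Big(1+\frac kN\Big)^{-\beta},\qquad k=0,1,\dots
\end{equation}
In particular,
\begin{equation}\label{eq:cons}
\eps_N\ge\Big(\frac{2^{-\beta}c_1\delta}{\sqrt N}\Big)^N\eps_0\qquad\mbox{and}\qquad\lim_{k\to\infty}\frac{\log(1/\eps_k)}{k\log k}=\beta,
\end{equation}
and the R-order of the run is one.
\end{theorem}

\begin{proof}
Take $\gamma:=1/(4\beta-1)\in(0,1)$, so that $4\beta\gamma=1+\gamma$. Take $\bar T$ small and $N_0:=\bar T^{-2}$. For $r\in[-1,1]$, define an initial state with $\|x_0\|=\tau$ by
\[
\lambda=\delta/2,\quad T=N^{-1/2},\quad X_1=0,\quad X_2=r,\quad u=\bar u,\quad v=\bar v,\quad t=T(1+\ell).
\]
It is admissible, it depends continuously on $r$, and $\|E_0\|_F^2=\frac12\delta^2(1+O(T))\le\delta^2$.

We select $r$ by a shooting argument. We claim that there are compact intervals $I_0\supseteq I_1\supseteq\cdots$ with two properties: for $r\in I_j$ the pairs at steps $0,4,\dots,4j$ are admissible states, and the coordinate $X_2$ at step $4j$ maps $I_j$ onto $[-1,1]$. Take $I_0=[-1,1]$. Given $I_j$, Lemma~\ref{le:cycle} shows that for $r\in I_j$ the pair at step $4j+4$ is a state satisfying~\eqref{eq:adm}. Its coordinate $X_2$ is a continuous function of $r\in I_j$ that takes a value above $1$ and a value below $-1$. This function maps some compact subinterval $I_{j+1}$ exactly onto $[-1,1]$, which proves the claim.

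Fix $r\in\bigcap_jI_j$, and let $T_j,\mu_j$ be the coordinates at step $4j$. By~\eqref{eq:slow},
\[
T_{j+1}^{-2}-T_j^{-2}=4\gamma+O(T_j^{2/3})\in[2\gamma,6\gamma].
\]
Hence $N+2\gamma j\le T_j^{-2}\le N+6\gamma j$, and $\sum_jT_j^{8/3}=O(1)$. Since $4\beta\gamma=1+\gamma$, \eqref{eq:slow} also gives
\[
\log\frac{\mu_{j+1}}{\mu_j}=2\beta\log\frac{T_{j+1}}{T_j}+O(T_j^{8/3}).
\]
Summing, we get $\mu_j=\mu_0(T_j/T_0)^{2\beta}e^{O(1)}$, where $\mu_0=\alpha_1\delta/(2\alpha_2\sqrt N)$. So $\mu_j$ lies between two positive constant multiples of $\delta N^{-1/2}(1+j/N)^{-\beta}$. The last assertion of Lemma~\ref{le:cycle} now gives~\eqref{eq:main}. Multiplying these inequalities gives~\eqref{eq:cons}, and the limit in~\eqref{eq:cons} implies that the R-order is one.
\end{proof}

\begin{remark}
Theorems~\ref{th:upper} and~\ref{th:main} match in two senses. First, take $x_{-1}=x_0$ and $\tau\le\delta$. At every sufficiently large prescribed step $N$, the error bound in~\eqref{eq:upper} is attained up to the value of $K$, including its dependence on $\Delta$. Second, along a single run, ratios of exact order $k^{-\beta}$ occur if and only if $\beta>1/2$. Adding variables that stay at zero gives the same conclusions for every $n\ge5$.
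\end{remark}

\begin{remark}
The solution of~\eqref{eq:LCP} is not strictly complementary, but strict complementarity does not restore Gay's bound on the number of steps. Replace $f$ by $f(x)=A(x-\hat x)$ with $\hat x$ small and positive, so that the solution $\hat x$ is interior. The first $N$ iterates depend continuously on $\hat x$, so they all differ from $\hat x$ when $\hat x$ is small enough. Thus the number of steps is unbounded over these problems, with $n=5$ and $A$ fixed.
\end{remark}

\subsection{Other rank-one updates}

The initial data in Theorem~\ref{th:main} are specially chosen. We now show that R-order one occurs on an open set of data, for the whole class of updates
\begin{equation}\label{eq:class}
B_{k+1}=B_k+(z_k-B_ks_k)d_k^\top,\qquad\ip{d_k}{s_k}=1,\qquad\|d_k\|\,\|s_k\|\le\Gamma .
\end{equation}
The vector $d_k$ may depend on the entire history. Broyden's update has $\Gamma=1$. The multipoint updates of~\cite{GS,Burdakov} take $d_k=s_k'/\|s_k'\|^2$, where $s_k'$ is the component of $s_k$ orthogonal to some earlier steps. Their safeguards bound $\|s_k\|/\|s_k'\|$, so they also satisfy~\eqref{eq:class}; see~\cite{BK}. For these updates and affine $f$, the matrix $E_{k+1}$ is $E_k$ times an orthogonal projector. The hypothesis on $\|E_k\|$ below is then automatic.

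\begin{theorem}\label{th:open}
Let $\Gamma\ge1$ and $0<\psi\le1/(20\Gamma)$, and let $D\subset\R^2$ be the cone generated by $r_\pm:=(\cos\psi,\pm\sin\psi)$. Consider~\eqref{eq:P} with $f(x)=x$, $g=0$, $F=N_D$ and $C=\R^2$. There is an open set of pairs $(x_0,B_0)$ with $\|E_0\|<1/2$, having $(0,I)$ in its closure, with the following property. Every run that starts in this set, uses updates~\eqref{eq:class} and keeps $\|E_k\|\le1/2$ converges to $x_*=0$ and satisfies, for some $c>0$,
\[
\eps_k\ge c^k(1-10\Gamma\psi)^{k^2/2}\eps_0,\qquad k=0,1,\dots
\]
In particular, its R-order is one.
\end{theorem}

\begin{proof}
The iterate $x_{k+1}$ is the unique solution of $x=P_D(E_k(x_k-x))$, where $P_D$ is the exact projection. Call step $k$ \emph{alternating} if, for some sign $\sigma$, we have $x_k=\eps_kr_\sigma\ne0$ and $E_k=av^\top$ with $\|a\|=1$, and
\[
c_\pm:=\pm\ip{a}{r_\pm}>0,\qquad X:=-\sigma\ip{v}{r_\sigma}>0,\qquad Y:=-\sigma\ip{v}{r_{-\sigma}}\in(-X/2,X/2).
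\]
Suppose that step $k$ is alternating. Then $P_D(\pm a)=c_\pm r_\pm$, $c_++c_-\le2\psi\le1/10$ and $X\le1/2$. Direct substitution shows that
\[
x_{k+1}=\rho_k\eps_kr_{-\sigma},\qquad\rho_k=\frac{c_{-\sigma}X}{1+c_{-\sigma}Y}\in\Big[\frac{c_{-\sigma}X}2,\frac1{10}\Big].
\]
Put $\lambda_k:=\ip{v}{r_--r_+}=X-Y$, so that $X/2\le\lambda_k\le3X/2$. The update keeps $a$ and replaces $v$ by $v'=v-\ip{v}{s_k}d_k$. Since $|\ip v{s_k}|=\eps_k(X-\rho_kY)\le\frac54\eps_kX$ and $\|s_k\|\ge\eps_k/2$, we get $\|v'-v\|\le5\Gamma\lambda_k$. Hence
\[
\lambda_{k+1}:=\ip{v'}{r_--r_+}\ge(1-10\Gamma\psi)\lambda_k>0 .
\]
Let $X',Y'$ be the quantities at step $k+1$, formed with the sign $-\sigma$. The relation $\ip{v'}{s_k}=0$ says that $Y'=\rho_kX'$. Therefore $(1-\rho_k)X'=\lambda_{k+1}>0$, and step $k+1$ is alternating. Since $\min\{c_+,c_-\}\lambda_k/3\le\rho_k\le1/10$, the conclusion holds for every run in which step $1$ is alternating.

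Take $x_0=\eps_0r_+$ and $E_0=e_2v^\top$, with $\eps_0>0$, $\ip v{r_-}=0$, $\ip v{r_+}<0$ and $\|v\|<1/2$. Step $0$ is alternating, so step $1$ is alternating for every $d_0$ allowed by~\eqref{eq:class}. We claim that step $1$ remains alternating for all nearby pairs $(x_0,B_0)$. Otherwise there is a sequence of counterexamples tending to this pair, and we may assume that their vectors $d_0$ converge to an allowed vector. Their points $x_1$ converge. The vectors $E_0(x_0-x_1)$ eventually lie in the open set $\{w:\ip w{r_-}>0>\ip w{r_+}\}$, so $x_1$ is a positive multiple of $r_-$. Their matrices $E_1$ annihilate $s_0$, hence have rank at most one, and they converge to the matrix of an alternating step. All the defining inequalities are strict, so they eventually hold, a contradiction. The union of these neighborhoods over all $\eps_0$ and $v$ is the required open set.
\end{proof}

\section{Weighted Quasi-Newton Secant-Type Method}\label{sec:weighted}

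In the preceding examples, the information missing from $B_k$ is carried by very small components of the steps, and an update with bounded $\Gamma$ extracts little of it. The method below keeps a second matrix $Q_k$, which records the directions in which $B_k$ is still inaccurate, and it concentrates the correction in those directions.

\begin{algorithm}\label{alg:W}
{\bf(Inexact Weighted Quasi-Newton Secant-Type Method)}
\begin{description}
\item[Step 0] Take $x_{-1},x_0\in C$, a matrix $B_0$ and $\hat\theta\ge0$. Set $Q_0=I$ and $k=0$.
\item[Step 1] Perform Steps 1 and 2 of Algorithm~\ref{alg:B} to obtain $x_{k+1}$.
\item[Step 2] With $s_k:=x_{k+1}-x_k$, $z_k:=f(x_{k+1})-f(x_k)$ and $\omega_k:=\|s_k\|^2\big(1+\big|\log\|s_k\|\big|\big)$, put
\[
B_{k+1}:=B_k+\frac{(z_k-B_ks_k)(Q_ks_k)^\top}{\omega_k^2+\ip{s_k}{Q_ks_k}},\qquad Q_{k+1}:=Q_k-\frac{(Q_ks_k)(Q_ks_k)^\top}{\omega_k^2+\ip{s_k}{Q_ks_k}} .
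\]
\item[Step 3] Increase $k$ by one and go to {\bf Step 1}.
\end{description}
\end{algorithm}

Step 2 is recursive least squares for the secant equations, with weights $\omega_k^{-2}$. It costs $O(n^2)$ operations and uses no constant of the problem. The function $f$ is evaluated once per iteration, always at a point of $C$.

\subsection{Convergence analysis}

The following identities, and the idea of telescoping the determinants, are standard in the analysis of least squares estimators~\cite{APS,LaiWei}. As before, $\zeta_k:=z_k-f'(x_*)s_k$.

\begin{lemma}\label{le:rls}
Let $W_k:=[\,I,\ s_0/\omega_0,\dots,s_{k-1}/\omega_{k-1}]$ and $G_k:=W_kW_k^\top$. Then $Q_k=G_k^{-1}$, and
\begin{gather}
\omega_k^2+\ip{s_k}{Q_ks_k}=\omega_k^2\,\frac{\det G_{k+1}}{\det G_k},\qquad\ip{s_k}{Q_{k+1}s_k}\le\omega_k^2,\label{eq:det}\\
\|E_ks\|^2\le\Big(\|E_0\|^2+\sum_{j<k}\frac{\|\zeta_j\|^2}{\omega_j^2}\Big)\ip{s}{Q_ks},\qquad\forall\,s\in\R^n.\label{eq:conf}
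\end{gather}
\end{lemma}

\begin{proof}
We have $G_{k+1}=G_k+s_ks_k^\top/\omega_k^2$. The formulas for the inverse and the determinant of a rank-one modification give $Q_k=G_k^{-1}$ and~\eqref{eq:det}. They also give $Q_{k+1}s_k/\omega_k^2=Q_ks_k/(\omega_k^2+\ip{s_k}{Q_ks_k})$. Hence
\[
E_{k+1}G_{k+1}=E_kG_{k+1}+(\zeta_k-E_ks_k)s_k^\top/\omega_k^2=E_kG_k+\zeta_ks_k^\top/\omega_k^2 .
\]
It follows that $E_k=Z_kW_k^\top Q_k$, where $Z_k:=[\,E_0,\ \zeta_0/\omega_0,\dots,\zeta_{k-1}/\omega_{k-1}]$. Since $\|W_k^\top Q_ks\|^2=\ip s{Q_ks}$, we obtain~\eqref{eq:conf}.
\end{proof}

For $m\ge1$, let $\varphi_m>1$ be the positive root of $t^{m+1}=t^m+1$.

\begin{theorem}\label{th:order}
Assume {\bf(A0)}--{\bf(A2)} and let $0\le\delta<1/(2\kappa)$. There is $\tau>0$ such that, if $x_{-1},x_0\in C\cap B_\tau[x_*]$ and $\|E_0\|\le\delta$, then Algorithm~\ref{alg:W} has a local run. Every such run converges Q-superlinearly to $x_*$, with R-order at least $\varphi_n$. More precisely, suppose that $V$ is a subspace of dimension $m\ge1$ with $d(x_k-x_*,V)=O(\eps_k^2)$, which always holds for $V=\R^n$. Then, for some $c>0$,
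\[
\|x_k-x_*\|\le\exp(-c\,\varphi_m^k),\qquad k=0,1,\dots
\]
\end{theorem}

\begin{proof}
Fix $\bar\delta\in(\delta,1/(2\kappa))$ and let $\bar\tau,\eta$ be given by Lemma~\ref{le:step}. Choose $\tau\le\bar\tau$ so small that
\[
\delta^2+\frac{L^2}{(1-\eta)^2}\sum_{j\ge0}\Big(1+\log\frac1{2\tau}+j\log\frac1\eta\Big)^{-2}\le\bar\delta^2 .
\]
Suppose that Lemma~\ref{le:step} applies at all steps $j<k$. Then $0<\|s_j\|\le2\tau\eta^j\le1$ for these $j$, and~\eqref{eq:lin}, \eqref{eq:noise} and~\eqref{eq:conf} give
\begin{equation}\label{eq:Ek}
\|E_ks\|\le\bar\delta\,\ip{s}{Q_ks}^{1/2}\le\bar\delta\|s\|,\qquad\forall\,s\in\R^n .
\end{equation}
So the lemma applies at step $k$ as well. By induction, local runs exist, and they satisfy~\eqref{eq:Ek} and $\eps_{k+1}\le\eta\eps_k$ for all $k$.

The positive definite matrices $Q_k$ decrease, so they converge. By~\eqref{eq:det},
\[
\frac{\ip{s_k}{Q_ks_k}}{\|s_k\|^2}\le\|Q_k-Q_{k+1}\|+\frac{\omega_k^2}{\|s_k\|^2}\longrightarrow0 .
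\]
Together with~\eqref{eq:Ek} and~\eqref{eq:DM}, this proves Q-superlinear convergence.

We turn to the order. Below, $K$ and $c$ are positive constants that may depend on the run and change from line to line. Put $\Lambda_k:=\log(1/\eps_k)$. This sequence is increasing, and $\Lambda_k\ge\log2+k\log(1/\eta)$. By~\eqref{eq:lin},
\begin{equation}\label{eq:om}
c\eps_k^2\le\omega_k\le K\Lambda_k\eps_k^2,\qquad\|s_k\|/\omega_k\le K/\eps_k .
\end{equation}
For $k\ge1$ it follows that $\|G_k\|\le K/\eps_{k-1}^2$, and hence $\eps_{k-1}\eps_k\le K\ip{s_k}{Q_ks_k}^{1/2}$. The last inequality also holds for $k=0$, since $Q_0=I$. Combining it with~\eqref{eq:DM}, \eqref{eq:Ek}, \eqref{eq:om} and~\eqref{eq:det} gives
\[
\eps_{k+1}\le K\big(\omega_k^2+\ip{s_k}{Q_ks_k}\big)^{1/2}\le K\Lambda_k\eps_k^2\Big(\frac{\det G_{k+1}}{\det G_k}\Big)^{1/2}.
\]
Multiplying over $k=0,\dots,N-1$, we obtain
\begin{equation}\label{eq:prod}
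\eps_N\le(K\Lambda_N)^N(\det G_N)^{1/2}\prod_{j=0}^{N-1}\eps_j .
\end{equation}

By the Cauchy--Binet formula, $\det G_N$ is the sum of the squares of at most $(N+n)^n$ minors of $W_N$. Split each column $s_j/\omega_j$ into its component in $V$ and its component in $V^\perp$. By~\eqref{eq:om} and the hypothesis on $V$, these have norms at most $K/\eps_j$ and $K$, respectively. Expand a minor by multilinearity. Terms with more than $m$ columns in $V$ vanish. For $N>m$, Hadamard's inequality bounds each remaining term by $K^n\prod_{j=N-m}^{N-1}\eps_j^{-1}$. Inserting this in~\eqref{eq:prod} and taking logarithms yields
\begin{equation}\label{eq:rec}
\Lambda_N+N\log(K\Lambda_N)\ge S_{N-m-1}\quad(N>m),\qquad\mbox{where }S_N:=\sum_{j=0}^N\Lambda_j .
\end{equation}
We may assume $K\Lambda_0\ge1$.

Suppose that $\Lambda_N\ge cN^i$ for all $N$, with $i\ge1$. Then the right side of~\eqref{eq:rec} is at least $cN^{i+1}$ for large $N$. Whenever $\Lambda_N\le N^{i+1}$, the logarithmic term is $O(N\log N)$. Hence $\Lambda_N\ge cN^{i+1}$ for all $N$. Starting from $i=1$ we reach $\Lambda_N\ge cN^3$, so the numbers $\vartheta_N:=N\log(K\Lambda_N)/\Lambda_N\ge0$ are summable.

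By~\eqref{eq:rec}, $(1+\vartheta_N)S_N\ge S_{N-1}+S_{N-m-1}$. The positive numbers $S_N':=S_N\prod_{j\le N}(1+\vartheta_j)$ therefore satisfy $S_N'\ge S_{N-1}'+S_{N-m-1}'$, and induction gives $S_N'\ge c\varphi_m^N$. The products are bounded, so $\Lambda_N\ge S_{N-m-1}/(1+\vartheta_N)\ge c\varphi_m^N$. This completes the proof.
\end{proof}

On problem~\eqref{eq:LCP}, Algorithm~\ref{alg:W} thus has R-order at least $\varphi_5\approx1.285$. The algorithm does not use $V$, so it profits automatically from active constraints.

\begin{corollary}
In Theorem~\ref{th:order}, let $F=N_D$ for a convex polyhedron $D\subseteq C$. Let $m$ be the dimension of the face $D_*$ on which $\ip{f(x_*)+g(x_*)}{\cdot}$ attains its minimum over $D$. If $m=0$, every local run stops. If $m\ge1$, every local run that does not stop has R-order at least $\varphi_m$, whatever the value of $n$.
\end{corollary}

\begin{proof}
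Consider a run that does not stop. Since $D\subseteq C$, we have $x_{k+1}=y_k$. By~\eqref{eq:sub}, the cones $N_D(x_{k+1})$ contain vectors converging to $-f(x_*)-g(x_*)$. The polyhedron $D$ has finitely many normal cones, all closed, so $N_D(x_{k+1})$ contains this limit for large $k$. This means that $x_{k+1}\in D_*$. If $m=0$, then $x_{k+1}=x_*$, a contradiction. Otherwise, take $V$ parallel to $D_*$ in Theorem~\ref{th:order}.
\end{proof}

For a complementarity problem, $m$ is the number of zero components of $f(x_*)+g(x_*)$.

\section{Conclusions}\label{sec:conc}

Gay's theorem does not extend to generalized equations. In every dimension $n\ge5$, the worst-case error of Broyden's method is $(\Theta(1)/\sqrt k)^k$, and a strongly convex quadratic program with sign constraints attains it. R-order one also occurs on an open set of initial data, including for the safeguarded multipoint updates. A weighted least-squares update recovers an R-order greater than one under the same assumptions. We have not determined the least dimension in which the exponent $1/2$ is sharp for complementarity problems, nor the worst-case rate of symmetric rank-two updates such as BFGS. Our analysis assumes exact arithmetic, and a stable implementation of Algorithm~\ref{alg:W}, whose matrices $Q_k$ can become ill-conditioned, remains to be studied.

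\end{document}
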